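\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Net}[1]{\mathscr{N}^{#1,\fl}_{u,v}}

\begin{document}

\title{A short proof of the full error estimate\\ for the training of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
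A trained neural network misses its target for three reasons: the architecture is finite, the sample is finite, and the optimization is inexact. Beck, Jentzen, and Kuckuck bounded the combined effect for rectified networks which learn a Lipschitz regression function by random search. We give a short proof of their main theorem in its full generality, with slightly weaker assumptions on the widths and slightly better constants. The approximating network is read off from one scalar recursion. The generalization error and the optimization error are both controlled by the volume of a small cube in parameter space. The proof needs no calculus of networks, no covering of the parameter space, and no minimizer of the true risk. Beyond basic measure theory it uses only Hoeffding's inequality.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

In supervised deep learning one fixes a class of deep neural networks (DNNs), evaluates a loss on finitely many examples, and searches for parameters which make this loss small. These three steps cause, respectively, an \emph{approximation error} (cf., e.g., \cite{Hanin,PZ}), a \emph{generalization error} (cf., e.g., \cite{BGJ,CS,GKKW}), and an \emph{optimization error} (cf., e.g., \cite{JKW,JWYZ}). A full error analysis controls all three for one and the same algorithm.

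Beck, Jentzen, \& Kuckuck~\cite{BJK} carried out such an analysis for the algorithm which draws $K$ parameter vectors at random and keeps the one with the least empirical risk. Their main result is \cite[Theorem~4.5]{BJK}. Jentzen \& Welti~\cite{JW} subsequently obtained moment bounds, Jentzen \& Riekert~\cite{JR} reduced the required depth, and Jentzen, Kuckuck, \& von Wurstemberger~\cite{JKW} gave a textbook account. These works keep the two main tools of \cite{BJK}. One is a calculus which assembles the approximating DNN from smaller DNNs. The other is a uniform estimate for the empirical risk, obtained from coverings of the parameter space.

The purpose of this article is to prove \cite[Theorem~4.5]{BJK} without either tool. The general statement is Theorem~\ref{thm:main} below. The following special case shows the form of the estimate.

\begin{theorem}\label{thm:intro}
Let $d,\fd,K,M,\tau\in\N$, $L\in[0,\infty)$, $a\in\R$, $b\in(a,\infty)$, $\eps\in(0,1]$, $R\in[\max\{2,L,|a|,|b|\},\infty)$, $c=16R$ satisfy
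\begin{equation}\label{eq:tau}
\tau\geq 2d\bigl(2dL(b-a)\eps^{-1}+2\bigr)^d
\quad\text{and}\quad
\fd\geq\tau(d+1)+(\tau-3)\tau(\tau+1)+\tau+1,
\end{equation}
let $\varphi\colon[a,b]^d\to[0,1]$ be $L$-Lipschitz for the Euclidean norm, for $\theta\in\R^{\fd}$ let $f_\theta\colon\R^d\to[0,1]$ be the rectified clipped DNN with parameter vector $\theta$ and architecture $(d,\tau,\dots,\tau,1)\in\N^\tau$ (cf.\ Definition~\ref{def:net}), let $(\Omega,\mathcal F,\P)$ be a probability space, let $X_1,\dots,X_M\colon\Omega\to[a,b]^d$ be i.i.d., let $\Theta_1,\dots,\Theta_K\colon\Omega\to[-R,R]^{\fd}$ be independent and uniformly distributed, and let $\Xi$ be the first among $\Theta_1,\dots,\Theta_K$ at which $\theta\mapsto\sum_{m=1}^M|f_\theta(X_m)-\varphi(X_m)|^2$ is smallest. Then
\begin{multline}\label{eq:intro}
\P\biggl(\int_{[a,b]^d}|f_\Xi(x)-\varphi(x)|\,\P_{X_1}(dx)>\eps\biggr)\\
\leq\exp\bigl(-K(c\tau)^{-\tau\fd}\eps^{2\fd}\bigr)
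+\exp\bigl(\fd\ln((c\tau)^\tau\eps^{-2})-c^{-1}\eps^4M\bigr).
\end{multline}
\end{theorem}

Condition \eqref{eq:tau} makes the approximation error small, and the two summands in \eqref{eq:intro} account for optimization and generalization. As in \cite{BJK}, the bound suffers from the curse of dimensionality, and the $\Theta_k$ need not be independent of the data. Theorem~\ref{thm:intro} corresponds to \cite[Theorem~1.1]{BJK}. The factor $b-a$ in \eqref{eq:tau} is absent from that statement, but it is present in \cite[Corollary~4.8]{BJK}, from which that statement is derived, and it cannot be dropped (see Remark~\ref{rem:factor}).

The proof of Theorem~\ref{thm:main} differs from the earlier one in three places.
\begin{enumerate}[label=(\roman*)]
\item As in \cite{BJK}, we approximate $\varphi$ by a maximum of cones. Our DNN, however, stores neither the cones nor their partial maxima. It stores the distances to the centers of the cones, and the amount by which the running maximum exceeds the current cone. Distances pass through the rectifier unchanged, and one neuron updates the excess. All layers can therefore be written down at once. This replaces the compositions, parallelizations, identity networks, extensions, embeddings, and maximum networks of \cite[Sections~2.2 and~3.1]{BJK}.
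\item Random search succeeds because a small cube around a good parameter has a definite volume. The same fact controls generalization. If the sample is misleading at the selected parameter, then it is misleading on a small cube, whereas the expected volume of the misleading set is exponentially small. One application of Markov's inequality thus replaces the results on coverings, measurability of suprema, and uniform concentration in \cite[Proposition~3.12 and Lemmas~3.13--3.21]{BJK}.
\item We compare the trained DNN directly with the constructed one. The error decomposition is then an identity, and only a one-sided estimate for a difference of losses is needed.
\end{enumerate}
We retain from \cite{BJK}, and prove again, the Lipschitz estimate in the parameters, the estimate for random search, and the bias-variance identity. The devices in (i)--(iii) have antecedents in other settings, which we name at the beginning of Sections~\ref{sec:sources} and~\ref{sec:overall}. Our contribution is the short proof that they yield together.

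Section~\ref{sec:dnns} defines DNNs and estimates their dependence on the parameters. Section~\ref{sec:sources} treats the individual errors. Section~\ref{sec:overall} proves the main theorem and derives Theorem~\ref{thm:intro} from it.

\section{Deep neural networks (DNNs)}
\label{sec:dnns}

We use a single description of DNNs, which agrees with \cite[Definition~2.8]{BJK}. Lemma~\ref{lem:lip} is the case of \cite[Corollary~2.37]{BJK} that we need (cf.\ also Berner et al.~\cite[Theorem~4.2]{BGJ}). We write $y^+=\max\{y,0\}$, $\norm{x}_1=\sum_i|x_i|$, and $\norm{x}_\infty=\max_i|x_i|$.

\subsection{Vectorized description of DNNs}

\begin{definition}[Rectified clipped DNN]\label{def:net}
Let $u\in\R$, $v\in(u,\infty)$, $l,\fd\in\N$, $\fl=(\fl_0,\dots,\fl_l)\in\N^{l+1}$ satisfy $\fl_l=1$ and $\fd\geq\sum_{k=1}^l\fl_k(\fl_{k-1}+1)$. We read the entries of $\theta\in\R^{\fd}$ successively as those of $W_1^\theta,\beta_1^\theta,\dots,W_l^\theta,\beta_l^\theta$, where $W_k^\theta\in\R^{\fl_k\times\fl_{k-1}}$ is filled row by row and $\beta_k^\theta\in\R^{\fl_k}$. Any remaining entries are ignored. For $x\in\R^{\fl_0}$ we define the layers
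\begin{equation}
h_0^\theta=x,\qquad h_k^\theta=\sigma_k\bigl(W_k^\theta h_{k-1}^\theta+\beta_k^\theta\bigr)\quad(1\leq k\leq l),
\end{equation}
where $\sigma_k(y)=y^+$ componentwise for $k<l$ and $\sigma_l(y)=\max\{u,\min\{y,v\}\}$, and we put $\Net{\theta}(x)=h_l^\theta\in[u,v]$.
\end{definition}

\subsection{Lipschitz continuity in the parameters}

\begin{lemma}\label{lem:lip}
Let $u,v,l,\fd,\fl$ be as in Definition~\ref{def:net} and let $R\in[1,\infty)$, $x\in[-R,R]^{\fl_0}$, $\theta,\eta\in[-R,R]^{\fd}$. Then
\begin{equation}
|\Net{\theta}(x)-\Net{\eta}(x)|\leq l(\norm{\fl}_\infty+1)^lR^l\,\norm{\theta-\eta}_\infty.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Let $A=(\norm{\fl}_\infty+1)R$ and $e_k=\norm{h_k^\theta-h_k^\eta}_\infty$. Each neuron has at most $\norm{\fl}_\infty$ weights and one bias, so induction gives $\norm{h_k^\theta}_\infty\leq RA^k$ for $k<l$. The arguments of $\sigma_k$ for $\theta$ and for $\eta$ differ by
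\begin{equation}
(W_k^\theta-W_k^\eta)h_{k-1}^\theta+(\beta_k^\theta-\beta_k^\eta)+W_k^\eta(h_{k-1}^\theta-h_{k-1}^\eta).
\end{equation}
Since $\sigma_k$ is $1$-Lipschitz, it follows that $e_k\leq A^k\norm{\theta-\eta}_\infty+Ae_{k-1}$. As $e_0=0$, we obtain $e_l\leq lA^l\norm{\theta-\eta}_\infty$.
\end{proof}

\section{Separate analyses of the error sources}
\label{sec:sources}

The function realized in Proposition~\ref{prop:approx} is given by McShane's extension formula~\cite{McShane}, as in \cite[Section~3.1]{BJK} (cf.\ also Petersen \& Zech~\cite[Section~9.2]{PZ}). The recursion \eqref{eq:recursion} has the form of Lindley's recursion for waiting times~\cite{Lindley}. Hanin~\cite[proof of Theorem~2]{Hanin} used the same mechanism to compute maxima of affine functions of a nonnegative input. We apply it to the vector of distances.

In Lemma~\ref{lem:volume}, item~\ref{it:gen} is an elementary instance of a principle from PAC-Bayesian analysis, namely to integrate a pointwise bound against a prior instead of summing it over a net (cf., e.g., McAllester~\cite{McAllester} and Alquier~\cite{Alquier}). Related volume arguments for randomly drawn interpolating DNNs appear in Buzaglo et al.~\cite{Buzaglo} and Madhow \& Wang~\cite{MW}. Item~\ref{it:opt} is the argument of \cite[Lemmas~3.22 and~3.23]{BJK}.

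\subsection{Analysis of the approximation error}

\begin{prop}\label{prop:approx}
Let $u,v,l,\fd,\fl$ be as in Definition~\ref{def:net}, let $d,N\in\N$ satisfy
\begin{equation}\label{eq:widths}
2\leq N<l,\qquad \fl_0=d,\qquad \fl_1\geq2dN,\qquad \fl_k\geq(N-k)^++2\quad(2\leq k<l),
\end{equation}
let $L\in[0,\infty)$, $R\in[\max\{1,L\},\infty)$, $D\subseteq[-R,R]^d$, $z_1,\dots,z_N\in D$, and let $\varphi\colon D\to[u,v]$ be $L$-Lipschitz for $\norm{\cdot}_1$ with $2\sup_D|\varphi|\leq R$. Then there exists $\vartheta\in[-R,R]^{\fd}$ such that for all $x\in D$
\begin{equation}\label{eq:approx}
|\Net{\vartheta}(x)-\varphi(x)|\leq2L\min_{1\leq k\leq N}\norm{x-z_k}_1.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
For $1\leq k\leq N$ consider the following functions of $x\in D$:
\begin{equation}
\delta_k=\norm{x-z_k}_1,\qquad g_k=\varphi(z_k)-L\delta_k,\qquad s_k=\max\{g_1,\dots,g_k\}-g_k.
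\end{equation}
The Lipschitz condition gives $\varphi(x)-2L\delta_k\leq g_k\leq\varphi(x)$. Hence $\max_kg_k=s_N+g_N$ is within $2L\min_k\delta_k$ of $\varphi(x)$, and clipping to $[u,v]$ does not increase this distance. It remains to realize $\sigma_l(s_N+g_N)$. We have $s_1=0$ and, for $2\leq k\leq N$,
\begin{equation}\label{eq:recursion}
s_k=(s_{k-1}+g_{k-1}-g_k)^+=\bigl(s_{k-1}-L\delta_{k-1}+L\delta_k+\varphi(z_{k-1})-\varphi(z_k)\bigr)^+.
\end{equation}
Let the layers hold the following values:
\begin{equation}
\begin{array}{ll}
\text{layer }1\colon & (x_i-z_{j,i})^+,\ (z_{j,i}-x_i)^+\quad(1\leq i\leq d,\ 1\leq j\leq N),\\[2pt]
\text{layer }k,\ 2\leq k\leq N\colon & s_k,\ \delta_k,\ \delta_{k+1},\ \dots,\ \delta_N,\\[2pt]
\text{layer }k,\ N<k<l\colon & s_N,\ \delta_N,\\[2pt]
\text{layer }l\colon & \sigma_l\bigl(s_N-L\delta_N+\varphi(z_N)\bigr).
\end{array}
\end{equation}
Each layer is computed from the preceding one. Indeed, each $\delta_j$ is the sum of its own $2d$ neurons in layer~$1$, the value $s_k$ is produced by \eqref{eq:recursion}, and nonnegative values are passed on by $y=y^+$. By \eqref{eq:widths} there are enough neurons, and we set all unused parameters to zero. Every weight lies in $\{0,\pm1,\pm L\}$, and every bias is one of $0$, $\pm z_{j,i}$, $\varphi(z_{k-1})-\varphi(z_k)$, $\varphi(z_N)$. All these numbers lie in $[-R,R]$.
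\end{proof}

\subsection{Analysis of the generalization and optimization errors}

\subsubsection{Hoeffding's inequality}

The following special case of \cite[Theorem~2]{Hoeffding} is the only result that we quote without proof.

\begin{prop}\label{prop:hoeffding}
Let $M\in\N$, $t,\Delta\in(0,\infty)$, and let $Z_1,\dots,Z_M$ be independent random variables with values in an interval of length $\Delta$. Then
\begin{equation}
\P\Bigl(\tfrac1M\textstyle\sum_{m=1}^M(\E[Z_m]-Z_m)\geq t\Bigr)\leq\exp(-2Mt^2\Delta^{-2}).
\end{equation}
\end{prop}

\subsubsection{A volume estimate for random fields}

\begin{lemma}\label{lem:volume}
Let $(\Omega,\mathcal F,\P)$ be a probability space, let $\fd,K\in\N$, $R,C,t\in(0,\infty)$, $B=[-R,R]^{\fd}$, $p=(\max\{1,2RC/t\})^{-\fd}$, and let $G\colon B\times\Omega\to\R$ be product measurable and, for every $\omega\in\Omega$, $C$-Lipschitz on $B$ for $\norm{\cdot}_\infty$. Then
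\begin{enumerate}[label=(\roman*)]
\item\label{it:gen} every random variable $\Xi\colon\Omega\to B$ satisfies
\begin{equation}
\P\bigl(G(\Xi)>2t\bigr)\leq p^{-1}\sup\nolimits_{\theta\in B}\P\bigl(G(\theta)>t\bigr)
\end{equation}
and
\item\label{it:opt} every $\vartheta\in B$ and all independent uniformly distributed $\Theta_1,\dots,\Theta_K\colon\Omega\to B$ satisfy
\begin{equation}
\P\bigl(\min\nolimits_kG(\Theta_k)-G(\vartheta)>t\bigr)\leq e^{-Kp}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $\mu$ be the uniform distribution on $B$ and, for $\theta\in B$, let $Q_\theta=\{\eta\in B\colon\norm{\eta-\theta}_\infty\leq t/C\}$. On $Q_\theta$ we have $|G-G(\theta)|\leq t$. Every edge of the box $Q_\theta$ has length at least $\min\{t/C,2R\}$, so $\mu(Q_\theta)\geq p$.

Let $V=\mu(\{\theta\in B\colon G(\theta)>t\})$. If $G(\Xi)>2t$, then $G>t$ on $Q_\Xi$, and so $V\geq p$. Markov's inequality and Tonelli's theorem give
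\begin{equation}
\P\bigl(G(\Xi)>2t\bigr)\leq p^{-1}\E[V]=p^{-1}\int_B\P\bigl(G(\theta)>t\bigr)\,\mu(d\theta),
\end{equation}
which proves item~\ref{it:gen}. On the event in item~\ref{it:opt}, no $\Theta_k$ lies in the deterministic set $Q_\vartheta$. This has probability at most $(1-p)^K\leq e^{-Kp}$.
\end{proof}

\section{Overall error analysis}
\label{sec:overall}

We now combine the preceding results. Comparing the output of an algorithm with a fixed approximant, as in \eqref{eq:decomposition}, is a standard step (cf., e.g., Jiao et al.~\cite[Section~2.2]{JWYZ}), and so is the use of differences of losses (cf., e.g., \cite{Alquier,CS}). Section~\ref{subsec:main} completes the proof of \cite[Theorem~4.5]{BJK}. The two subsections after it are not needed for that purpose.

\subsection{Convergence rates for convergence in probability}
\label{subsec:main}

\begin{theorem}\label{thm:main}
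Let $u,v,l,\fd,\fl$ be as in Definition~\ref{def:net}, let $d,N,K,M\in\N$ satisfy \eqref{eq:widths}, let $\eps\in(0,\infty)$, $L\in[0,\infty)$, let $D\subseteq\R^d$ be compact, assume that there exist $z_1,\dots,z_N\in D$, not necessarily distinct, with
\begin{equation}\label{eq:centers}
4L\min_{1\leq k\leq N}\norm{x-z_k}_1\leq\eps\qquad\text{for all }x\in D,
\end{equation}
let $(\Omega,\mathcal F,\P)$ be a probability space, let $(X_m,Y_m)\colon\Omega\to D\times[u,v]$, $1\leq m\leq M$, be i.i.d., let $\varphi\colon D\to[u,v]$ be $L$-Lipschitz for $\norm{\cdot}_1$ with $\varphi(X_1)=\E[Y_1|X_1]$ a.s., let $R,\Gamma\in\R$ satisfy
\begin{equation}
R\geq\max\Bigl\{1,L,\sup_{z\in D}\norm{z}_\infty,2\sup_{z\in D}|\varphi(z)|\Bigr\}
\quad\text{and}\quad
\Gamma=\frac{16(v-u)\,l(\norm{\fl}_\infty+1)^lR^{l+1}}{\eps^2},
\end{equation}
let $B=[-R,R]^{\fd}$, for $\theta\in B$ let
\begin{equation}
\fE(\theta)=\frac1M\sum_{m=1}^M|\Net{\theta}(X_m)-Y_m|^2,
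\qquad
\rho(\theta)=\int_D|\Net{\theta}(x)-\varphi(x)|^2\,\P_{X_1}(dx),
\end{equation}
let $\Theta_1,\dots,\Theta_K\colon\Omega\to B$ be independent and uniformly distributed, and let $\Xi$ be the first among $\Theta_1,\dots,\Theta_K$ at which $\fE$ is smallest. Then
\begin{equation}\label{eq:main}
\P\bigl(\rho(\Xi)>\eps^2\bigr)
\leq\exp\bigl(-K\min\{1,\Gamma^{-\fd}\}\bigr)
+(\max\{1,2\Gamma\})^{\fd}\exp\biggl(-\frac{\eps^4M}{32(v-u)^4}\biggr).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $f_\theta=\Net{\theta}$, $w=v-u$, $t=\eps^2/4$, and $C=2wl(\norm{\fl}_\infty+1)^lR^l$, so that $\Gamma=2RC/t$. For $y\in[u,v]$ the function $r\mapsto(r-y)^2$ is $2w$-Lipschitz on $[u,v]$. By Lemma~\ref{lem:lip}, both $\fE$ and $\rho$ are therefore $C$-Lipschitz on $B$. Since $f_\theta(x)$ is continuous in $(\theta,x)$, the field $\fE$ is product measurable and $\Xi$ is a random variable.

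Proposition~\ref{prop:approx} and \eqref{eq:centers} provide a deterministic $\vartheta\in B$ with $\rho(\vartheta)\leq t$. For fixed $\theta\in B$ the random variables
\begin{equation}
Z_m(\theta)=|f_\theta(X_m)-Y_m|^2-|f_\vartheta(X_m)-Y_m|^2\in[-w^2,w^2],\qquad1\leq m\leq M,
\end{equation}
are i.i.d.\ with average $\fE(\theta)-\fE(\vartheta)$. Since $Y_1-\varphi(X_1)$ is orthogonal to all bounded measurable functions of $X_1$, we have $\E[|f_\theta(X_1)-Y_1|^2]=\rho(\theta)+\E[|\varphi(X_1)-Y_1|^2]$, and so $\E[Z_m(\theta)]=\rho(\theta)-\rho(\vartheta)$. By Proposition~\ref{prop:hoeffding}, the $2C$-Lipschitz field $G(\theta)=[\rho(\theta)-\rho(\vartheta)]-[\fE(\theta)-\fE(\vartheta)]$ thus satisfies
\begin{equation}\label{eq:pointwise}
\P\bigl(G(\theta)>t\bigr)\leq\exp\biggl(-\frac{2Mt^2}{(2w^2)^2}\biggr)=\exp\biggl(-\frac{\eps^4M}{32w^4}\biggr)\qquad\text{for all }\theta\in B.
\end{equation}
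By the definition of $G$,
\begin{equation}\label{eq:decomposition}
\rho(\Xi)=\underbrace{\rho(\vartheta)}_{\text{approximation}}+\underbrace{\fE(\Xi)-\fE(\vartheta)}_{\text{optimization}}+\underbrace{G(\Xi)}_{\text{generalization}}.
\end{equation}
As $\rho(\vartheta)\leq t$ and $\eps^2=4t$, this shows that
\begin{equation}
\P\bigl(\rho(\Xi)>\eps^2\bigr)\leq\P\bigl(\min\nolimits_k\fE(\Theta_k)-\fE(\vartheta)>t\bigr)+\P\bigl(G(\Xi)>2t\bigr).
\end{equation}
Apply item~\ref{it:opt} of Lemma~\ref{lem:volume} to $\fE$ with constant $C$, and item~\ref{it:gen} to $G$ with constant $2C$. Together with \eqref{eq:pointwise} this gives \eqref{eq:main}.
\end{proof}

\begin{cor}[{\cite[Theorem~4.5]{BJK}}]\label{cor:bjk}
In Theorem~\ref{thm:main} replace the assumptions $L\geq0$, \eqref{eq:widths}, and \eqref{eq:centers} by the following: $L\in\R$, $|D|\geq2$, $2\leq N<l$, $\fl_0=d$, $\fl_1\geq2dN$, $\fl_k\geq2N-2k+3$ for $2\leq k\leq N$, $\fl_k\geq2$ for $N\leq k<l$, and $D$ is covered by at most $N$ closed $\norm{\cdot}_1$-balls with centers in $D$ and radius $\eps/(4L)$ (read as $\infty$ if $L=0$). Then
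\begin{equation}
\P\bigl(\rho(\Xi)>\eps^2\bigr)
\leq\exp\bigl(-K\min\{1,\Gamma^{-\fd}\}\bigr)
+2\exp\biggl(\fd\ln(\max\{1,8\Gamma\})-\frac{\eps^4M}{32(v-u)^4}\biggr).
\end{equation}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:bjk}]
The Lipschitz condition and $|D|\geq2$ force $L\geq0$. The centers of the balls, repeated if necessary, satisfy \eqref{eq:centers}. Since $2N-2k+3\geq N-k+2$ for $k\leq N$, condition \eqref{eq:widths} holds as well. Hence \eqref{eq:main} applies, and it implies the stated bound.
\end{proof}

\subsection{Noiseless data on a hypercube}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Let $n=\lfloor2dL(b-a)\eps^{-1}\rfloor+2$ and divide $D=[a,b]^d$ into $N=n^d$ congruent cubes. Every point of $D$ is within $\norm{\cdot}_1$-distance $d(b-a)/(2n)$ of one of their midpoints, so \eqref{eq:centers} holds. By \eqref{eq:tau} we have $\tau\geq2dN\geq N+2\geq4$. Hence $l=\tau-1$ and $\fl=(d,\tau,\dots,\tau,1)$ satisfy \eqref{eq:widths}. The function $\varphi$ is also $L$-Lipschitz for $\norm{\cdot}_1$. Theorem~\ref{thm:main} therefore applies with $[u,v]=[0,1]$ and $Y_m=\varphi(X_m)$. Here $c\geq32$ and
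\begin{equation}
\max\{1,2\Gamma\}\leq32(2\tau R)^\tau\eps^{-2}\leq(c\tau)^\tau\eps^{-2}.
\end{equation}
Since $\int_D|f_\Xi-\varphi|\,d\P_{X_1}\leq\rho(\Xi)^{1/2}$, inequality \eqref{eq:main} implies \eqref{eq:intro}.
\end{proof}

\begin{remark}\label{rem:factor}
In \cite[Theorem~1.1]{BJK} the condition on $\tau$ is printed with $1$ in place of $b-a$. For $b-a\leq1$ that version follows from Theorem~\ref{thm:intro}. For long intervals it fails, whatever the constant $c$.

To see this, take $d=L=1$, $\eps=1/8$, and $\tau=36$, as the printed condition permits. A hidden layer splits each affine piece of the network into at most $37$ pieces, and clipping splits it into at most $3$. So every $f_\theta$ has fewer than $J=3\cdot37^{34}$ breakpoints. Let $[a,b]=[0,4J]$, let $X_1$ be uniformly distributed, and let $\varphi(x)=\operatorname{dist}(x,2\mathbb Z)$. Then $f_\theta$ is affine on more than $J$ of the $2J$ intervals $I=[2j,2j+2]\subseteq[a,b]$. On such an interval let $\psi$ equal $1$ on the middle half and $-1$ elsewhere. Then $\int_I\psi f_\theta=0$, and so $\int_I|\varphi-f_\theta|\geq\int_I\psi\varphi=1/2$. Thus $\int|\varphi-f_\theta|\,d\P_{X_1}>1/8$ for every $\theta$. The probability in \eqref{eq:intro} equals $1$, whereas the claimed bound tends to $0$ as $K,M\to\infty$.
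\end{remark}

\subsection{A faster rate in the sample size}

The sample enters the proof of Theorem~\ref{thm:main} only through the pointwise bound \eqref{eq:pointwise}. The classical variance estimate for least squares (cf., e.g., \cite{CS} and \cite[Chapter~11]{GKKW}) can be used in its place, and it turns $\eps^4M$ into $\eps^2M$.

\begin{prop}\label{prop:fast}
Assume the setting of Theorem~\ref{thm:main}. Then
\begin{equation}
\P\bigl(\rho(\Xi)>\eps^2\bigr)
\leq\exp\bigl(-K\min\{1,\Gamma^{-\fd}\}\bigr)
+(\max\{1,4\Gamma\})^{\fd}\exp\biggl(-\frac{\eps^2M}{320(v-u)^2}\biggr).
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Keep the notation of the proof of Theorem~\ref{thm:main}, let $\lambda=1/(40w^2)$, and let $H(\theta)=\frac45\rho(\theta)-\frac65\rho(\vartheta)-[\fE(\theta)-\fE(\vartheta)]$. From $|Z_1(\theta)|\leq2w|f_\theta(X_1)-f_\vartheta(X_1)|$ we get $\E[Z_1(\theta)^2]\leq8w^2(\rho(\theta)+\rho(\vartheta))$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, it follows that
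\begin{equation}
\E\bigl[e^{-\lambda Z_1(\theta)}\bigr]\leq1-\lambda\bigl(\tfrac45\rho(\theta)-\tfrac65\rho(\vartheta)\bigr)\leq\exp\bigl(-\lambda\bigl(\tfrac45\rho(\theta)-\tfrac65\rho(\vartheta)\bigr)\bigr).
\end{equation}
By independence $\E[e^{\lambda MH(\theta)}]\leq1$, and so $\P(H(\theta)>\eps^2/8)\leq\exp(-\eps^2M/(320w^2))$. If $\rho(\Xi)>\eps^2$ and $\fE(\Xi)-\fE(\vartheta)\leq\eps^2/4$, then $H(\Xi)>(\frac45-\frac3{10}-\frac14)\eps^2=\eps^2/4$. Now apply item~\ref{it:opt} of Lemma~\ref{lem:volume} as before, and item~\ref{it:gen} to $H$ with $2C$ and $\eps^2/8$ in place of $C$ and $t$.
\end{proof}

\end{document}
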